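# Almost sure well-posedness of convex generalized vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We call a generalized vector equilibrium problem fully well-posed if the approximate solution sets of nearby problems converge to its whole solution set. In the bounded rationality model this property is generic in the sense of Baire category. We determine when it holds almost surely. Our problems have $n$ variables, $m$ criteria, a polyhedral ordering cone and moving compact convex constraints. The bifunction is continuous, convex in its second argument, and differentiable in that argument on the diagonal. No monotonicity is assumed. We perturb a problem by tilting the bifunction linearly and enlarging the constraints inside the domain. Every problem with piecewise $C^\gamma$ data becomes fully well-posed under almost every such perturbation if and only if $m\ge n$ or $\gamma\ge (m+1)/2$. Moreover, full well-posedness is prevalent if and only if $m\ge n$. Both 'only if' statements also hold for nonpolyhedral cones. As an application, in dimension $n\geq2$ the exceptional set in Fort's theorem on essential fixed points is not shy.

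**MSC:** 49K40; 90C31; 90C29; 28C20

**Keywords:** well-posedness; generalized vector equilibrium problems; bounded rationality model; essential solution; prevalence; Sard theorem

## 1 Introduction

Continuous dependence of a solution set on the data has two halves. The upper half says that approximate solutions of nearby problems cluster at true solutions. The lower half says that every true solution is approached by solutions of nearby problems. The generalized Hadamard, Tykhonov and Levitin-Polyak notions concern the upper half (see [1]). For generalized vector equilibrium problems (in short (GVEP)), Deng and Xiang [2] combined the Hadamard and Levitin-Polyak notions by means of a bounded rationality model, and proved that the upper half holds throughout their problem space when the domain is compact. Their theorem gives the lower half too when the solution is unique. With several criteria, or without monotonicity, uniqueness cannot be expected. We call a problem *fully well-posed* when both halves hold. This is the pointwise form of the structural stability and robustness to bounded rationality of Anderlini and Canning [3].

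It is known that most problems have this property in the sense of Baire category. Fort [4, 5] proved this for fixed points, and Yu and Yu [6] and Yu *et al.* [7] proved it for abstract bounded rationality models. Deepan *et al.* [8] recently obtained a result of the same kind for multi-criteria games. A residual set can have measure zero, however, so these theorems do not say what happens when a problem is perturbed at random. The classical way to obtain almost sure statements without monotonicity is Debreu's use of Sard's theorem [9]. With $m$ criteria that argument asks for data of class $C^m$. In infinite-dimensional spaces of problems, 'almost every' is expressed by prevalence, due to Christensen [10] and Hunt *et al.* [11] and extended to convex sets by Anderson and Zame [12]. Dougherty [13] and Balka *et al.* [14] showed that prevalent continuous maps can be very different from Baire-generic ones. To our knowledge it has not been decided whether full well-posedness is prevalent, even for Brouwer's fixed point problem.

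We answer this question for convex (GVEP) with $n$ variables, $m$ criteria and a polyhedral ordering cone, when the bifunction is differentiable in its second argument on the diagonal. Add a linear term to the bifunction and enlarge the constraint sets by a ball, keeping them inside the domain. Theorem 5.3 shows that every problem with piecewise $C^\gamma$ data becomes fully well-posed under almost every such perturbation exactly when
$$m\ge n\qquad\text{or}\qquad \gamma\ge\frac{m+1}{2}.$$
Thus for $m\geq n$ no further smoothness is needed, and for $m<n$ the critical smoothness is about half of Sard's. The same theorem shows that full well-posedness is prevalent exactly when $m\ge n$. Finally, we apply the results to scalar generalized equilibrium problems (in short (GEP)) and to fixed points.

The case $m\ge n$ is proved by a porosity argument for the multiplier system. The exponent $(m+1)/2$ comes from Moreira's refinement [15] of Sard's theorem, together with the observation that critical points of corank one are harmless for almost every value. The counterexamples adapt Kaufman's map of a cube onto a square [16]. The general idea of fitting a Cantor construction to a given compact set of perturbations is familiar from the study of non-shy sets [13, 14].

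## 2 Preliminaries

Throughout, $X\subset\mathbb R^n$ is compact and convex with nonempty interior, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. The cone $C\subset\mathbb R^m$ is closed, convex and pointed, and $e\in\operatorname{int}C$ is fixed. We assume that $C$ is polyhedral only where this is stated.

Given $G:X\rightrightarrows X$ and $\varphi:X\times X\to\mathbb R^m$, (GVEP) asks for a point $x$ with
$$x\in G(x),\qquad \varphi(x,y)\notin-\operatorname{int}C\quad\forall y\in G(x).$$
The case $m=1$, $C=[0,+\infty[$ is (GEP).

Let $C^*$ be the dual cone and $\Delta=\{w\in C^*:\langle w,e\rangle=1\}$. This is a compact convex set of dimension $m-1$, and it is a polytope if $C$ is polyhedral. The nonlinear scalarization function is
$$\xi_e(y)=\inf\{t:y\in te-C\}=\max_{w\in\Delta}\langle w,y\rangle ,$$
and $\xi_e(y)\ge0$ if and only if $y\notin-\operatorname{int}C$. A map $\psi$ is $C$-convex if $\langle w,\psi\rangle$ is convex for every $w\in\Delta$.

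We write $h$ for the Hausdorff distance. For a nonempty compact convex set $K$, let $\sigma_K$ be its support function, $\pi_K$ the nearest point map, and
$$\operatorname{sd}(x,K)=\max_{|\nu|=1}\{\langle\nu,x\rangle-\sigma_K(\nu)\}$$
the signed distance. It is negative on $\operatorname{int}K$, zero on $\partial K$, and equal to $d(x,K)$ outside $K$. It is $1$-Lipschitz in $x$ and in $K$.

For $\gamma\ge0$, a map is of class $C^\gamma$ if it is of class $C^{\lfloor\gamma\rfloor}$ and, for noninteger $\gamma$, its derivatives of order $\lfloor\gamma\rfloor$ are locally Hölder with exponent $\gamma-\lfloor\gamma\rfloor$.

**Lemma 2.1** ([15]) *Let $\Omega\subset\mathbb R^D$ be open, let $\Pi:\Omega\to\mathbb R^N$ be of class $C^\gamma$ with $\gamma\ge1$, and let $0\le p<\min\{D,N\}$ be an integer. Then the image of the set where the derivative of $\Pi$ has rank at most $p$ has zero Hausdorff measure of dimension $p+(D-p)/\gamma$.*

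**Definition 2.1** ([12]) Let $K$ be a convex, completely metrizable subset of a Banach space $Z$. A Borel set $N\subset K$ is *shy in $K$* if, for every $c\in K$, every neighborhood $O$ of $c$ and every $\delta\in\,]0,1]$, there is a compactly supported Borel probability measure $\mu$ such that
$$\operatorname{supp}\mu\subset O\cap\bigl(c+\delta(K-c)\bigr),\qquad \mu(N+v)=0\quad\forall v\in Z.$$
In that case $K\setminus N$ is *prevalent in $K$*.

**Lemma 2.2** ([12]) *Let $V$ be a finite-dimensional subspace of $Z$. If some translate of $V$ meets $K$ in a set of positive Lebesgue measure, and every translate of $V$ meets $N$ in a null set, then $N$ is shy in $K$.*

## 3 Bounded rationality model and definition of full well-posedness for (GVEP)

We work in the following convex subclass of the problem space of [2]:
$$\Lambda=\left\{\lambda=(\varphi,G):\begin{array}{l}\varphi\text{ is continuous},\ \varphi(x,x)=0,\ \varphi(x,\cdot)\text{ is }C\text{-convex},\\ G:X\rightrightarrows X\text{ is continuous with nonempty compact convex values}\end{array}\right\},$$
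$$\rho(\lambda_1,\lambda_2)=\sup_{x,y}|\varphi_1(x,y)-\varphi_2(x,y)|+\sup_x h(G_1(x),G_2(x)).$$
Identify $G$ with $(x,\nu)\mapsto\sigma_{G(x)}(\nu)$. Then $\Lambda$ is a closed convex subset of the Banach space $Z=C(X\times X,\mathbb R^m)\times C(X\times S^{n-1})$, and $\rho$ is induced by the norm.

As in [2], the model $M=\{\Lambda,X,f,\Phi\}$ and its approximate solution sets are given by
$$f(\lambda)=\{x:x\in G(x)\},\qquad \Phi(\lambda,x)=\sup_{y\in G(x)}\{-\xi_e(\varphi(x,y))\},$$
$$E(\lambda,\epsilon)=\{x\in X:d(x,f(\lambda))\le\epsilon,\ \Phi(\lambda,x)\le\epsilon\}.$$
The solution set is $E(\lambda)=E(\lambda,0)$. It is nonempty, by Kakutani's theorem applied to $x\mapsto\operatorname{argmin}_{y\in G(x)}\xi_e(\varphi(x,y))$.

**Lemma 3.1** ([2, Theorem 4.1]) *If $\lambda_k\to\lambda$ in $\Lambda$, $0\le\epsilon_k\to0$ and $x_k\in E(\lambda_k,\epsilon_k)$, then a subsequence of $\{x_k\}$ converges to a point of $E(\lambda)$.*

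**Definition 3.1**

- (i) The problem $\lambda\in\Lambda$ is *fully well-posed* (in short F-wp) if $h(E(\lambda_k,\epsilon_k),E(\lambda))\to0$ whenever $\lambda_k\to\lambda$ in $\Lambda$ and $0\le\epsilon_k\to0$.
- (ii) A solution $x\in E(\lambda)$ is *essential* if, for each neighborhood $U$ of $x$, all problems in $\Lambda$ sufficiently close to $\lambda$ have a solution in $U$.

By Lemma 3.1 and the inclusion $E(\lambda_k)\subset E(\lambda_k,\epsilon_k)$, a problem is F-wp if and only if all its solutions are essential. Hence the F-wp problems are the continuity points of $E$. They form a $G_\delta$ set, which is dense by [5].

Let $\Lambda^1$ be the set of $\lambda\in\Lambda$ such that $\varphi(x,\cdot)$ is differentiable at $x$ for every $x\in\operatorname{int}X$. For such a problem put
$$F(x)=D_y\varphi(x,x)\in\mathbb R^{m\times n},\qquad z(x)=x-\pi_{G(x)}(x),\qquad g(x)=|z(x)|.$$
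The maps $z$ and $g$ are continuous. A problem in $\Lambda^1$ is *regular* if $G=H+r\mathbb B$ for some $r>0$ and some continuous $H$ with nonempty compact convex values.

**Lemma 3.2**

- (1) *If $\lambda_k\to\lambda$ in $\Lambda^1$ and $x_k\to x\in\operatorname{int}X$, then $F_k(x_k)\to F(x)$. Thus $F$ is continuous, and $F_k\to F$ uniformly on compact subsets of $\operatorname{int}X$.*
- (2) *Regular problems are dense in $\Lambda$, and $\Lambda^1$ is a convex dense $G_\delta$ subset of $\Lambda$.*
- (3) *Let $\lambda\in\Lambda^1$ and $x\in G(x)\cap\operatorname{int}X$. Then $x\in E(\lambda)$ if and only if $-F(x)^Tw$ lies in the normal cone to $G(x)$ at $x$ for some $w\in\Delta$.*

*Proof* (1) For $w\in\Delta$, $v\in\mathbb R^n$ and small $t>0$, convexity gives
$$\langle w,F_k(x_k)v\rangle\le t^{-1}\langle w,\varphi_k(x_k,x_k+tv)\rangle .$$
Letting $k\to\infty$ and then $t\to0$, we get $\limsup_k\langle w,F_k(x_k)v\rangle\le\langle w,F(x)v\rangle$. Apply this to $\pm v$ and note that $\Delta$ spans $\mathbb R^m$.

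(2) Take a ball $x_0+r_0\mathbb B\subset X$ and a smooth probability density $\kappa$ supported in $\operatorname{int}X$. For $0<t<1$ put
$$G_t=(1-t)G+t(x_0+r_0\mathbb B),\qquad \psi_t(x,y)=\int\varphi(x,(1-t)y+tv)\kappa(v)\,dv.$$
The problems $(\psi_t(x,y)-\psi_t(x,x),G_t)$ are regular and tend to $\lambda$ as $t\to0$.

Convexity of $\Lambda^1$ is clear. Choose a basis $\{w_i\}\subset\Delta$ of $\mathbb R^m$ and a basis $\{v_j\}$ of $\mathbb R^n$. For $x\in\operatorname{int}X$ and small $t>0$ set
$$q_\lambda(x,t)=t^{-1}\sum_{i,j}\langle w_i,\varphi(x,x+tv_j)+\varphi(x,x-tv_j)\rangle .$$
Each term is nonnegative and nondecreasing in $t$. A convex function that has all partial derivatives at a point is differentiable there. So $\lambda\in\Lambda^1$ if and only if $q_\lambda(x,t)\to0$ as $t\to0$ for every $x\in\operatorname{int}X$. Let compact sets $Q_k$ exhaust $\operatorname{int}X$. By Dini's theorem, the condition says that for every $k$ there is $t$ with $\max_{Q_k}q_\lambda(\cdot,t)<1/k$. These are countably many open conditions on $\lambda$.

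(3) The point $x$ is a solution if and only if $\min_{y\in G(x)}\max_{w\in\Delta}\langle w,\varphi(x,y)\rangle\ge0$. By the minimax theorem, this means that $x$ minimizes $\langle w,\varphi(x,\cdot)\rangle$ on $G(x)$ for some $w\in\Delta$. □

Next we describe the perturbations. For a continuous $T:X\to\mathbb R^{m\times n}$, a matrix $A\in\mathbb R^{m\times n}$ and $r\ge0$, write
$$\lambda+T=(\varphi(x,y)+T(x)(y-x),\,G),\qquad \lambda_{A,r}=(\varphi(x,y)+A(y-x),\,G+r\mathbb B).$$
We call $r>0$, and the pair $(A,r)$, *admissible* if $G(x)+r\mathbb B\subset\operatorname{int}X$ for all $x$. If $G$ has its values in $\operatorname{int}X$, all small $r>0$ are admissible.

**Definition 3.2** A problem $\lambda\in\Lambda^1$ has *piecewise $C^\gamma$ data* if $\operatorname{int}X$ is covered by the images of countably many continuous maps $\theta:\Omega\to\operatorname{int}X$ such that:

- (i) $\Omega$ is an open subset of a Euclidean space of dimension at most $n$;
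- (ii) $F\circ\theta$ is of class $C^\gamma$;
- (iii) $z\circ\theta$ is of class $C^\gamma$ on the open set where it does not vanish.

**Remark 3.1** Every problem in $\Lambda^1$ has piecewise $C^0$ data. If $F$ is $C^\gamma$ and $z$ is $C^\gamma$ on $\{g>0\}$, one can take $\theta$ to be the identity. If $F$ is $C^\gamma$ and $G$ has a semialgebraic graph, one can use charts of a stratification on whose strata $z$ is smooth.

## 4 Sufficient conditions for almost sure full well-posedness of (GVEP)

Let $(P,s,\zeta)$ be a triple of continuous maps with values in $\mathbb R^{m\times n}$, $\mathbb R$ and $\mathbb R^n$. We call $x$ a *multiplier point* of the triple if there are $w\in\Delta$ and $\tau\ge0$ with
$$P(x)^Tw+\tau\zeta(x)=0,\qquad s(x)\le0,\qquad \tau s(x)=0. \tag{1}$$
A compact set $Q\subset\operatorname{int}X$ is *persistent* for the triple if every continuous triple on $Q$ that is uniformly close enough to it has a multiplier point in $Q$.

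Let $\lambda\in\Lambda^1$ and let $r$ be admissible. A point $x$ is interior to $G(x)+r\mathbb B$ when $g(x)<r$. It is on the boundary when $g(x)=r$, and then the normal cone is $\mathbb R_+z(x)$. By Lemma 3.2(3), the solutions of $\lambda_{A,r}$ are exactly the multiplier points in $\operatorname{int}X$ of
$$(F+A,\ g-r,\ z). \tag{2}$$

The sufficient conditions rest on three lemmas.

**Lemma 4.1** *Let $\lambda\in\Lambda^1$ and let $r$ be admissible. If $Q$ is persistent for (2), then every problem in $\Lambda$ sufficiently close to $\lambda_{A,r}$ has a solution in $Q$.*

*Proof* First let $\lambda'=(\varphi',G')$ be regular, with $G'=H+r'\mathbb B$ and derivative $F'$. Put $s'(x)=\max\{-r,\operatorname{sd}(x,G'(x))\}$. The same formula applied to $G+r\mathbb B$ gives $g-r$, so
$$|s'-(g-r)|\le\rho(\lambda',\lambda_{A,r}).$$
On the compact set $Q'=Q\cap\{s'=0\}$, the outer unit normal to $G'(x)$ at $x$ is the continuous function $\nu'(x)=(x-\pi_{H(x)}(x))/r'$.

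We claim that $\sup_{Q'}|r\nu'-z|\to0$ as $\lambda'\to\lambda_{A,r}$, with $\sup\emptyset=0$. By compactness it suffices to consider regular problems $\lambda_k\to\lambda_{A,r}$ and points $x_k\in Q\cap\partial G_k(x_k)$, with outer unit normals $\nu_k$, such that $x_k\to x$ and $\nu_k\to\nu$. Then $g(x)=r$. Passing to the limit in $\langle\nu_k,x_k\rangle=\sigma_{G_k(x_k)}(\nu_k)$ shows that $\nu$ is normal to $G(x)+r\mathbb B$ at $x$. Hence $r\nu=z(x)$, and the claim follows.

By Tietze's theorem, $r\nu'-z$ extends continuously to $Q$ with the same supremum norm. Let $z'$ be the sum of $z$ and this extension. By Lemma 3.2(1), the triple $(F',s',z')$ tends to (2) uniformly on $Q$. By Lemma 3.2(3), its multiplier points solve $\lambda'$. So all regular problems in some open ball about $\lambda_{A,r}$ have a solution in $Q$. By Lemmas 3.2(2) and 3.1, so do all problems in that ball. □

A point $u$ is called *stable* for a continuous map $\Pi$ into $\mathbb R^N$ if each neighborhood of $u$ contains a compact set $K$ such that every continuous map $K\to\mathbb R^N$ close enough to $\Pi$ takes the value $\Pi(u)$.

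**Lemma 4.2** *Let $\Omega\subset\mathbb R^{N+d}$ be open, where $N\geq1$ and $d$ may be negative. Let $\Pi:\Omega\to\mathbb R^N$ be of class $C^\gamma$ with $\gamma\ge\max\{1,(d+2)/2\}$. Then, for almost every $y$, all points of $\Pi^{-1}(y)$ are stable.*

*Proof* If $d<0$, the image of $\Pi$ is null. Let $d\ge0$. Since $N-2+(d+2)/\gamma\le N$, Lemma 2.1 shows that the points of rank at most $N-2$ have a null image. When $N=1$ there are no such points.

Near any other point we can permute the target coordinates and choose $C^1$ coordinates $(u,v)$, ranging over a product of open balls in $\mathbb R^{N-1}\times\mathbb R^{d+1}$, in which
$$\Pi(u,v)=(u,q(u,v)).$$
Countably many such charts suffice. In each chart consider the closed balls $D$ of the variable $v$ that have rational center and radius. The graphs of the continuous functions $u\mapsto\min_Dq(u,\cdot)$ and $u\mapsto\max_Dq(u,\cdot)$ are null in $\mathbb R^N$. Discard all of them.

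Let $y=(u_0,t)$ be a remaining value, with $q(u_0,v_0)=t$. Every small rational ball containing $v_0$ contains points $v_-,v_+$ with $q(u_0,v_-)<t<q(u_0,v_+)$. These inequalities hold for all $u$ in a small closed cube $I$ centered at $u_0$. On the box $I\times[v_-,v_+]$, the map $\Pi-y$ satisfies the sign conditions of the Poincaré-Miranda theorem strictly. Hence every continuous map close to it has a zero. □

**Lemma 4.3** *Let $m\ge n$ and $\lambda\in\Lambda^1$. Let $r$ be admissible and not a local extreme value of $g$ on $\operatorname{int}X$. Let $w_1,\dots,w_m\in\Delta$ be linearly independent and let $U\subset\operatorname{int}X$ be an open ball. Then the following holds for almost every $A$: if (2) has a multiplier point in $U$ with $w\in\operatorname{conv}\{w_1,\dots,w_m\}$, then $U$ contains a set that is persistent for (2).*

*Proof* Identify $A$ with $(a_1,\dots,a_m)$, where $a_i=A^Tw_i$, and put
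$$p_i(x)=F(x)^Tw_i+a_i .$$
Let $S$ be the $\sigma$-compact set of those $A$ for which a multiplier point as in the statement exists. Let $R$ be the open set of those $A$ for which $U$ contains a persistent set. We must show that $W=S\setminus R$ is null.

(i) *Two criteria for $A\in R$.* Each of the following conditions at a point $x\in U$ implies $A\in R$:
$$g(x)<r,\qquad 0\in\operatorname{int}\operatorname{conv}\{p_1(x),\dots,p_m(x)\}; \tag{3}$$
$$g(x)=r,\qquad 0\in\operatorname{int}\operatorname{conv}\{p_1(x),\dots,p_m(x),z(x)\}. \tag{4}$$
Under (3), the set $\{x\}$ is persistent. Under (4), take a small closed ball $Q\subset U$ about $x$ on which the inclusion in (4) holds and $z\ne0$. By the choice of $r$, the function $g-r$ takes both signs on $Q$. For a nearby triple $(P,s,\zeta)$, therefore, $s$ vanishes somewhere in $Q$. At that point $0$ is a convex combination of the vectors $P^Tw_i$ and $\zeta$. Since $\zeta\ne0$, the weights of the $P^Tw_i$ are not all zero, and normalizing them gives (1).

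(ii) *Two types of multiplier points.* A family of $j$ vectors is a *positive circuit* if any $j-1$ of them are linearly independent and $0$ is a convex combination of them. All weights are then positive, and the cone generated by the family equals its span. A minimal family whose convex hull contains $0$ is a positive circuit.

Let $A\in W$ and let $x\in U$ be a multiplier point as in the statement. We claim that, after renumbering the $w_i$, one of the following holds for some $1\le j\le n$:

- (I) $g(x)<r$, and $p_1(x),\dots,p_j(x)$ form a positive circuit;
- (II) $g(x)=r$, the vectors $z(x),p_2(x),\dots,p_j(x)$ are linearly independent, and $-p_1(x)$ is a nonnegative combination of them.

If $g(x)<r$, then $\tau=0$ and the $p_i(x)$ contain a positive circuit. It cannot have $n+1$ members, because then (3) would hold. This gives (I).

Let $g(x)=r$. If $-z(x)$ lies in the cone generated by the $p_i(x)$, write it as a positive combination of independent vectors $p_1(x),\dots,p_j(x)$. This gives (II). Otherwise $\tau=0$, the $p_i(x)$ contain a positive circuit, and $z(x)$ is outside its span. This gives (II) again.

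There are finitely many choices of the numbering, of $j$ and of the type. Fix one, and let $S'$ be the set of $A$ for which $U$ contains a point of that kind. The set $S'$ is $\sigma$-compact, being the projection of a locally closed set. Membership in $S'$ depends only on $a_1,\dots,a_j$. It suffices to prove that $W\cap S'$ is null.

(iii) *Reduction to porosity.* Let $W^*$ be the Borel set of those $A\in W$ for which $a_1$ is a density point of $\{b:(b,a_2,\dots,a_m)\in W\}$. By the theorems of Lebesgue and Fubini, $W\setminus W^*$ is null. A matrix $A$ is not in $W^*$ if there are an open ball $O\subset\mathbb R^n$ and positive numbers $t_k\to0$ with
$$(a_1+t_kb,a_2,\dots,a_m)\in R\qquad\text{for all }b\in O\text{ and all large }k. \tag{5}$$

Since $j\le n$, the tuples $(a_1,\dots,a_j)$ for which $p_1,\dots,p_j$ are linearly dependent at some rational point of $U$ form a null set. Fix a tuple outside this set for which $U$ contains a point $x_0$ of the chosen kind, and fix $x_0$. We shall prove (5) for almost every $(a_{j+1},\dots,a_m)$. Then $W^*\cap S'$ is null by Fubini's theorem. No measurable choice of $x_0$ is needed for this conclusion.

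(iv) *Type (II).* For almost every choice of the remaining variables, the vectors $z(x_0),p_2(x_0),\dots,p_n(x_0)$ form a basis. Choose $O$ so that $-O$ lies in the interior of the cone that they generate. For $b\in O$ and $t>0$, the vector $-(p_1(x_0)+tb)$ is a strictly positive combination of this basis. Thus (4) holds at $x_0$ for the shifted matrix, and (5) follows.

(v) *Type (I).* Near $x_0$ write
$$p_1(x)=u(x)-\sum_{i=2}^jc_i(x)p_i(x),\qquad u(x)\perp p_2(x),\dots,p_j(x).$$
The maps $u$ and $c_i$ are continuous, $u(x_0)=0$ and $c_i(x_0)>0$. Moreover, $u\ne0$ at rational points. Take rational points $y_k\to x_0$, let $x_k$ maximize $|u|$ on the segment $[x_0,y_k]$, and put $t_k=|u(x_k)|$. Then
$$0<t_k\to0,\qquad |u|\le t_k\ \text{ on }[x_0,x_k].$$
Along a subsequence, $u(x_k)/t_k$ tends to a unit vector $v$ orthogonal to $p_2(x_0),\dots,p_j(x_0)$. None of these choices involves $a_{j+1},\dots,a_m$.

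For almost every choice of those variables, $v,p_2(x_0),\dots,p_n(x_0)$ form a basis. For $x$ near $x_0$, let $\ell_1(x),\dots,\ell_n(x)$ be the basis dual to $v,p_2(x),\dots,p_n(x)$. Choose $O$ with closure in the nonempty open set
$$\{b:\ -1<\ell_1(x_0)b<0,\quad \ell_i(x_0)b<-|\ell_i(x_0)|\ \text{ for }j<i\le n\}.$$
For $b\in O$ consider the coordinates $\beta_i(x)=\ell_i(x)(p_1(x)+t_kb)$. For large $k$, uniformly in $b\in O$ and $x\in[x_0,x_k]$, we have $g(x)<r$ and
$$\begin{aligned}
\beta_1(x_0)&=t_k\ell_1(x_0)b<0,\\
\beta_1(x_k)&=t_k\bigl(1+\ell_1(x_0)b+o(1)\bigr)>0,\\
\beta_i(x)&=-c_i(x)+O(t_k)<0&&(2\le i\le j),\\
\beta_i(x)&\le t_k\bigl(|\ell_i(x)|+\ell_i(x)b\bigr)<0&&(j<i\le n).
\end{aligned}$$
For fixed $k$ and $b$, these strict inequalities survive a small uniform change of the shifted triple. The changed coordinate $\beta_1$ then vanishes at some point of $[x_0,x_k]$. At that point the changed vectors $p_1+t_kb,p_2,\dots,p_n$ satisfy a linear relation with positive coefficients, so (1) holds with $\tau=0$. Thus $[x_0,x_k]$ is persistent for the shifted triple, which proves (5). □

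**Theorem 4.1** *Let $C$ be polyhedral and $\lambda\in\Lambda^1$.*

- (1) *If $m\ge n$, then for every admissible $r$ outside a countable set, $\lambda_{A,r}$ is F-wp for almost every $A$.*
- (2) *If $\lambda$ has piecewise $C^\gamma$ data with $\gamma\ge(m+1)/2$, then for every $A$, the problem $\lambda_{A+ea^T,r}$ is F-wp for almost every $(a,r)$ with $a\in\mathbb R^n$ and $r$ admissible.*

*In both cases $\lambda_{A,r}$ is F-wp for almost every admissible pair $(A,r)$.*

*Proof* (1) Each local extreme value of $g$ is its maximum or minimum on a rational ball, so there are only countably many. Let $r$ be admissible and different from all of them. The polytope $\Delta$ is a finite union of $(m-1)$-simplices, and the vertices of each form a basis of $\mathbb R^m$. Apply Lemma 4.3 to all these simplices and all rational open balls in $\operatorname{int}X$. For almost every $A$, each such ball that meets $E(\lambda_{A,r})$ contains a persistent set. By Lemma 4.1, all solutions are essential.

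(2) We may absorb $A$ into $F$. Note that $(ea^T)^Tw=a$ for $w\in\Delta$. Let $\theta$ be one of the maps in Definition 3.2, and let $w$ range over the relative interior of a face of $\Delta$, possibly $\Delta$ itself. With $x=\theta(u)$, define
$$\begin{aligned}
\Pi_1(u,w)&=-F(x)^Tw,\\
\Pi_2(u,w)&=\bigl(-F(x)^Tw,\ g(x)\bigr)&&(g(x)>0),\\
\Pi_3(u,w,\tau)&=\bigl(-F(x)^Tw-\tau z(x),\ g(x)\bigr)&&(g(x)>0,\ \tau>0).
\end{aligned}$$
These are countably many $C^\gamma$ maps. For each of them, the dimension of the domain exceeds that of the target by at most $m-1$. By Lemma 4.2, for almost every $(a,r)$, all preimages of $a$ under the maps $\Pi_1$, and all preimages of $(a,r)$ under the maps $\Pi_2,\Pi_3$, are stable.

Fix such a pair with $r$ admissible. By (1), each solution $x$ of $\lambda_{ea^T,r}$ comes from one of these preimages. The three maps correspond to the cases $g(x)<r$; $g(x)=r$ with $\tau=0$; and $g(x)=r$ with $\tau>0$.

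Consider the third case. Let $K$ be a small compact set given by stability, and let $Q$ be its image under $(u,w,\tau)\mapsto\theta(u)$. If $(P,s,\zeta)$ is close to $(F+ea^T,g-r,z)$ on $Q$, then
$$(u,w,\tau)\mapsto\bigl(a-P(\theta(u))^Tw-\tau\zeta(\theta(u)),\ r+s(\theta(u))\bigr)$$
is close to $\Pi_3$ on $K$. It therefore takes the value $(a,r)$, which gives a multiplier point in $Q$. In the second case we omit $\tau$. In the first case we also omit the last coordinate and take $K$ so small that $g<r$ on $Q$. Thus every neighborhood of $x$ contains a persistent set, and $x$ is essential by Lemma 4.1.

The final assertion follows from Fubini's theorem, since the F-wp problems form a Borel set. □

## 5 Necessity of the conditions and applications

Both counterexamples use the following form of Kaufman's construction [16]. Take a rooted tree in which each node has a finite, nonzero number of children. Write $|\alpha|$ for the level of a node $\alpha$ and $\alpha^-$ for its parent. Attach to each node a closed cube $Q_\alpha$ and a vector $y_\alpha$, with $y_\alpha=0$ at the root.

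For each other node take a smooth function $\chi_\alpha$, with values in $[0,1]$, that equals $1$ on $Q_\alpha$ and is supported in $\operatorname{int}Q_{\alpha^-}$. Siblings are required to have disjoint supports. Put
$$T_l=\sum_{1\le|\alpha|\le l}\chi_\alpha\,(y_\alpha-y_{\alpha^-}), \tag{6}$$
and let $S_\alpha$ be the union of the segments joining $y_\alpha$ to the vectors of its children.

**Lemma 5.1** *Suppose that $\sum_l\max_{|\alpha|=l}|y_\alpha-y_{\alpha^-}|<\infty$. Then $T_l$ converges uniformly to a continuous map $T$, and:*

- (1) *if $x$ lies in all the cubes of an infinite branch, then $T(x)$ is the limit of $y_\alpha$ along that branch;*
- (2) *if $x\in Q_\alpha$ and $l\ge|\alpha|$, there is a node $\beta$ with $|\beta|\ge|\alpha|$, $x\in Q_\beta$ and $T_l(x)\in S_\beta$.*

*Proof* The functions $\chi_\alpha$ of one level have disjoint supports, which gives uniform convergence. On $Q_\alpha$ we have $T_{|\alpha|}=y_\alpha$, which gives (1). For (2), take the deepest node $\beta$ of level at most $l$ whose cube contains $x$. Among the terms of (6) of level greater than $|\beta|$, at most one is nonzero at $x$, and it belongs to a child of $\beta$. □

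We also use the following case of Lemma 3.2(3):
$$\text{if }x\in\operatorname{int}G(x),\text{ then}\quad x\in E(\lambda)\iff F(x)^Tw=0\ \text{ for some }w\in C^*\setminus\{0\}. \tag{7}$$

**Theorem 5.1** *Let $m<n$ and $0\le\gamma<(m+1)/2$. There is a problem $\lambda\in\Lambda^1$, with $G$ equal to a fixed ball in $\operatorname{int}X$ and $\varphi(x,y)=F(x)(y-x)$ for a $C^\gamma$ map $F$, that has the following property. For almost every $A$ in a neighborhood of $0$ and every admissible $r$, the problem $\lambda_{A,r}$ is not F-wp.*

*Proof* We may assume that $0\in\operatorname{int}X$. Let $G\equiv D$, a closed ball about $0$ in $\operatorname{int}X$. Put $d=m+1\le n$. Since $2\gamma<d$, there is an integer $b\ge2$ with $b^d>(2b^2)^\gamma$.

Start with a cube $Q\subset\mathbb R^d$ such that $Q\times\{0\}\subset\operatorname{int}D$, and with the square $[-1,1]^2$. At each step, divide every cube into $b^{2d}$ equal cubes and keep the concentric cubes of half the side. Divide the associated square into $b^{2d}$ equal squares, and match these bijectively with the new cubes. Let $y_\alpha$ be the center of the square of $\alpha$, and let the $\chi_\alpha$ be rescaled translates of one bump function.

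The derivatives of order $i$ of the level $l$ part of (6) are $O(b^{-dl}(2b^2)^{il})$. By interpolation, its $C^\gamma$ norm is $O(b^{-dl}(2b^2)^{\gamma l})$, which is summable. So $T:\mathbb R^d\to\mathbb R^2$ is of class $C^\gamma$. By Lemma 5.1, $T(Q)\supset[-1,1]^2$, while each $T_l$ takes its values in the planar null set $N=\bigcup_\alpha S_\alpha$.

Put $k=n-m+1$. For $x=(x',x'')\in\mathbb R^d\times\mathbb R^{n-d}$ let
$$\Psi(x)=(T(x'),x'')\in\mathbb R^k .$$
Choose a basis $w_1,\dots,w_m$ of $\mathbb R^m$ with $w_1\in\operatorname{int}C^*$, and a basis $v_2,\dots,v_m$ of $\mathbb R^{m-1}$. In the splitting $\mathbb R^n=\mathbb R^k\times\mathbb R^{m-1}$, define $F$ by
$$F(x)^Tw_1=(\Psi(x),0),\qquad F(x)^Tw_i=(0,v_i)\quad(2\le i\le m),$$
and write $A^Tw_i=(a_i,a_i')$.

Let $A$ be small, and consider the equation $(F(x)+A)^T\sum_ic_iw_i=0$ with $c\ne0$. Its last $m-1$ coordinates force $c_1\ne0$. With $c_1=1$, they determine $c_2,\dots,c_m$ as functions of $a_1',\dots,a_m'$ that tend to $0$ with $A$. In particular $\sum_ic_iw_i\in C^*\setminus\{0\}$. By (7), a point $x\in\operatorname{int}D$ solves $\lambda_{A,r}$ if and only if
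$$\Psi(x)=-a_1-\sum_{i=2}^mc_ia_i . \tag{8}$$
The same equivalence holds with $T_l$ in place of $T$.

For all small $A$, equation (8) has a solution in $\operatorname{int}D$. Since the $c_i$ do not depend on $a_1$, the pair formed by the first two coordinates of the right-hand side lies outside $N$ for almost every $A$. For such $A$, replacing $T$ by $T_l$ gives problems that converge to $\lambda_{A,r}$ and have no solution in $\operatorname{int}D$. □

The next theorem allows much more general random perturbations, which may depend on $x$ and be nonlinear in $y$.

**Theorem 5.2** *Let $m<n$. Let $\mathcal K\subset\Lambda^1$ be compact, and suppose that some point $x_0$ satisfies $x_0\in\operatorname{int}G(x_0)$ for all $(\varphi,G)\in\mathcal K$.*

- (1) *For each $\eta>0$ there is a continuous $T:X\to\mathbb R^{m\times n}$ such that, for every $\lambda\in\mathcal K$, the problem $\lambda+T+A$ is not F-wp for almost every $A$ with $|A|\le\eta$.*
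- (2) *For every Borel probability measure $\mu$ on $\mathcal K$ there is a continuous $T$ such that $\lambda+T$ is not F-wp for $\mu$-almost every $\lambda$.*

*Proof* (1) By compactness and the continuity of the signed distance, there is a closed cube $Q\subset\operatorname{int}X$ about $x_0$ such that $x\in\operatorname{int}G(x)$ for all $x\in Q$ and $\lambda\in\mathcal K$. By Lemma 3.2(1), the derivatives $F$ of the members of $\mathcal K$ form a compact family on $Q$. Let $\omega$ be a common modulus of continuity. Let $L>0$ be a common bound for $|F+A|$ on $Q$ when $|A|\le\eta$, and put $\delta_l=2^{-l}L$.

We choose the vectors of the tree first. For a node $\alpha$ of level $l$, let the vectors of its children form a finite $\delta_{l+1}$-net in the closed ball of $\mathbb R^{m\times n}$ with center $y_\alpha$ and radius $2\delta_l$.

Let $\Sigma$ be the set of matrices of rank less than $m$. It is algebraic, of codimension $n-m+1\ge2$. Hence
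$$\Sigma-S_\alpha=\{P-P':P\in\Sigma,\ P'\in S_\alpha\}$$
is a closed semialgebraic set of positive codimension, and so it is null. We can therefore choose $0<\epsilon_l\le\delta_{l+1}$ such that the sets
$$N_\alpha=\{P:\ |P|\le L,\ d(P,\Sigma-S_\alpha)\le\epsilon_{|\alpha|}\}$$
satisfy
$$\sum_{|\alpha|=l}\operatorname{meas}N_\alpha\le2^{-l}. \tag{9}$$

Now choose the cubes $Q_\alpha\subset Q$, with centers $x_\alpha$, so small that $\omega(\operatorname{diam}Q_\alpha)\le\epsilon_{|\alpha|}$. Define $T_l$ and $T$ by (6). Then
$$|T_l|\le4L,\qquad |T|\le4L. \tag{10}$$
Fix $\lambda\in\mathcal K$. For $|A|\le\eta$ put $H=F+A$.

*The limit problem has a solution.* We find a branch along which
$$|y_\alpha+H(x)|\le2\delta_{|\alpha|}\qquad\forall x\in Q_\alpha. \tag{11}$$
This holds at the root. If it holds at a node $\alpha$ of level $l$, then some child $\beta$ has $|y_\beta+H(x_\alpha)|\le\delta_{l+1}$. Since $H$ varies by at most $\delta_{l+1}$ on $Q_\alpha$, (11) holds at $\beta$. Let $x^*$ lie in all the cubes of this branch. By Lemma 5.1(1), $T(x^*)+H(x^*)=0$. By (7), $x^*$ solves $\lambda+T+A$.

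*This solution is not essential.* By (9) and the Borel-Cantelli lemma, for almost every $A$ there is $l_0$ such that
$$F(x_\beta)+A\notin N_\beta\qquad\text{whenever }|\beta|\ge l_0. \tag{12}$$
Let $\alpha$ be the node of level $l_0$ on the branch, so that $x^*\in\operatorname{int}Q_\alpha$. Suppose that $\lambda+T_l+A$ has a solution $x\in Q_\alpha$ for some $l\ge l_0$. By (7), $T_l(x)+H(x)\in\Sigma$. With $\beta$ as in Lemma 5.1(2), we get $H(x)\in\Sigma-S_\beta$ and $|H(x)-H(x_\beta)|\le\epsilon_{|\beta|}$. This contradicts (12). So the problems $\lambda+T_l+A$, $l\ge l_0$, converge to $\lambda+T+A$ and have no solution in $Q_\alpha$.

(2) By (1) and Fubini's theorem, there is a matrix $A$ such that $\lambda+T+A$ is not F-wp for $\mu$-almost every $\lambda$. Replace $T$ by $T+A$. □

We can now state the main result.

**Theorem 5.3** *Let $C$ be polyhedral.*

- (1) *Let $\gamma\ge0$. The following are equivalent:*
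  - (a) *for every $\lambda\in\Lambda^1$ with piecewise $C^\gamma$ data, $\lambda_{A,r}$ is F-wp for almost every admissible pair $(A,r)$;*
  - (b) *$m\ge n$ or $\gamma\ge(m+1)/2$.*
- (2) *The F-wp problems are prevalent in $\Lambda^1$ if and only if $m\ge n$.*

*The implication (a)$\Rightarrow$(b) and the 'only if' part of (2) hold without polyhedrality.*

*Proof* Part (1) follows from Theorems 4.1 and 5.1. For (2), note that $\Lambda^1$ is convex and completely metrizable by Lemma 3.2(2). Let $\mathcal N$ be the Borel set of problems in $\Lambda^1$ that are not F-wp.

Let $m\ge n$. Let $V\subset Z$ consist of the pairs formed by a bifunction $A(y-x)$ and a constant function $r$; we denote such a pair by $(A,r)$. Adding $r\geq0$ to a support function adds $r\mathbb B$ to the set. For $v\in Z$, the set $\{(A,r):v+(A,r)\in\Lambda^1\}$ has the form $\mathbb R^{m\times n}\times I$, where $I$ is a possibly empty interval. For $r'\in I$, every $r$ with $0<r<\sup I-r'$ is admissible for the problem $v+(0,r')$. Applying Theorem 4.1(1) for all rational $r'\in I$, we see that $v+V$ meets $\mathcal N$ in a null set. If $v$ is a problem whose constraint is a fixed interior point of $X$, then $I$ has positive length. By Lemma 2.2, $\mathcal N$ is shy.

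Let $m<n$. Let $c$ be the problem with $\varphi=0$ and $G\equiv X$. Every compact subset of $\Lambda^1$ close enough to $c$ satisfies the hypothesis of Theorem 5.2. So every probability measure on such a set gives measure one to some translate of $\mathcal N$. Hence $\mathcal N$ is not shy. □

**Remark 5.1** The enlargement of the constraints cannot be omitted from Theorem 4.1. If $G$ is single-valued, the solutions are its fixed points whatever the tilt, and one of them may be inessential.

Differentiability cannot be omitted either. Let $m=n=1$, $X=[-2,2]$, $G\equiv[-1,1]$ and $\varphi(x,y)=x(y-x)+\frac12|y-x|$. For $|A|<\frac12$ and admissible $r$, the solution set of $\lambda_{A,r}$ is $\{x:|x+A|\le\frac12\}$. Replacing $|y-x|$ by $\sqrt{(y-x)^2+\epsilon^2}-\epsilon$ leaves only the solution $-A$.

We do not know whether Theorem 4.1 holds for nonpolyhedral cones.

Finally, we turn to (GEP) and to fixed points. Taking $m=1$ in Theorem 5.3 gives the first corollary.

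**Corollary 5.1** *Let $m=1$ and $C=[0,+\infty[$.*

- (1) *The F-wp problems are residual in $\Lambda^1$ for every $n$, but they are prevalent in $\Lambda^1$ if and only if $n=1$.*
- (2) *Let $n\ge2$. Every problem in $\Lambda^1$ with piecewise $C^\gamma$ data becomes F-wp under almost every admissible $(A,r)$ if and only if $\gamma\ge1$.*

A fixed point of a continuous self-map of $X$ is essential if each of its neighborhoods contains a fixed point of every sufficiently close self-map. Fort [4] proved that the maps having an inessential fixed point form a meagre set.

**Corollary 5.2** *If $n\ge2$, the continuous self-maps of $X$ having an inessential fixed point do not form a shy subset of $C(X,X)\subset C(X,\mathbb R^n)$.*

*Proof* Choose $x_0$ and $\eta>0$ with $x_0+14\eta\mathbb B\subset X$. Let $\mu$ be a probability measure on a compact set of self-maps $q$ that lie within $\eta$ of the constant map $x_0$. Apply the proof of Theorem 5.2 with $m=1$, $G\equiv X$ and $\varphi(x,y)=\langle x-q(x),y-x\rangle$, identifying rows with vectors. We may take $Q\subset x_0+\eta\mathbb B$ and $L=3\eta$.

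By (10), the maps $q-T-A$ and $q-T_l-A$ send $X$ into $X$ when $|A|\le\eta$. Their fixed points in $Q$ are the solutions considered in that proof. Hence, for a suitable $A$, the map $q-T-A$ has an inessential fixed point for $\mu$-almost every $q$. So Definition 2.1 fails at the constant map $x_0$. □
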